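\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\PP}{\mathbb P}

\begin{document}
\title[A uniform entropy ergodic theorem]{Every Finite-Alphabet Ergodic Source Is Isomorphic to One Satisfying a Uniform Entropy Ergodic Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} {\small Let $\xi$ be a stationary ergodic process with values in $\mathbf X=\{1,\ldots,b\}$ and entropy rate $h<\log b$. We construct an invertible stationary coding that changes an arbitrarily small proportion of the letters and leaves no atypical words. The new process is strictly ergodic. Each of its words of length $n$ has probability $e^{-nh+o(n)}$ and occurs in every segment of length $e^{nh+o(n)}$, uniformly in the word. Its entropy density therefore converges to $h$ at every point of its support, along all moving windows whose lengths tend to infinity. For systems of finite entropy this strengthens the Jewett--Krieger theorem. No fixed sublinear error term works for all sources.}

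\medskip
\noindent{\bf Key words and phrases:} Generalized entropy ergodic theorem; uniform convergence; Jewett--Krieger theorem; recurrence function.

\medskip
\noindent{\bf 2020 MR Subject Classification:} 37A35, 37B10, 60F15, 94A17.

\section{\bf Introduction}

We first fix the notation. Let $\xi=(\xi_t)_{t\in\mathbb Z}$ be a stationary ergodic process with values in $\mathbf X=\{1,\ldots,b\}$, law $\mu$ and entropy rate $h=h(\xi)$. Logarithms are natural. A word $w$ has length $|w|$ and probability $\mu(w)$, and $N_u(w)$ counts the occurrences of $u$ in $w$. Given integers $a_n$ and $\phi(n)\to\infty$, the generalized entropy density of Wang and Yang \cite{WY} is
\begin{equation}\label{density}
f_{a_n,\phi(n)}(y)=-\frac1{\phi(n)}\log\mu(y_{a_n}\cdots y_{a_n+\phi(n)}).
\end{equation}

For a subshift $Y$, let $\cL_n(Y)$ be the set of its words of length $n$. Its \emph{recurrence function} $R(n)$ is the least $N$ such that every word of $\cL_N(Y)$ contains all words of $\cL_n(Y)$. If $Y$ has only one invariant probability measure, then word frequencies converge uniformly on $Y$. If $Y$ is also minimal, it is \emph{strictly ergodic}. A \emph{coding} of $\xi$ is a process $\eta_t=F(\sigma^t\xi)$, where $\sigma$ is the shift and $F$ is measurable. It is \emph{invertible} if $\xi$ is a.e.\ a coding of $\eta$, and then the two processes are isomorphic.

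The entropy ergodic theorem of Shannon \cite{Sha}, McMillan \cite{Mc} and Breiman \cite{Br} states that $f_{0,n}\to h$ a.e.\ and in $\mathcal L_1$. Lindenstrauss \cite{Li} extended it to tempered F\o lner sequences that satisfy a growth condition. Wang and Yang \cite{WY} allowed the delays $a_n$ for a class of nonhomogeneous Markov chains, assuming that $\sum_ne^{-\varepsilon\phi(n)}<\infty$ for all $\varepsilon>0$.

For general ergodic processes, delays cause trouble even for frequencies. Akcoglu and del Junco \cite{AJ} showed that delayed averages may diverge, and Bellow, Jones and Rosenblatt \cite{BJR} characterized the windows along which they always converge. Adams and Rosenblatt \cite{AR} study which functions behave well along all windows of increasing length. For frequencies, however, the trouble disappears after a change of coordinates. By the theorem of Jewett \cite{Je} and Krieger \cite{Kr2} (see also \cite{DGS}), every ergodic source is isomorphic to a strictly ergodic one.

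Can the entropy ergodic theorem be made uniform in the same way? Strict ergodicity is not enough. It bounds the number of words, but allows some of them to be extremely improbable (Remark \ref{rem:ex}). In this paper we prove that the answer is yes. Every stationary ergodic source on a finite alphabet has an invertible coding whose law $\mu$ has strictly ergodic support $Y$, with
\begin{equation}\label{goal}
\max_{w\in\cL_n(Y)}\Big|-\frac1n\log\mu(w)-h\Big|\to0,\qquad \frac1n\log R(n)\to h .
\end{equation}
If $h<\log b$, the coding can keep the alphabet and change an arbitrarily small proportion of the letters. For the coded source, \eqref{density} converges everywhere on $Y$, with no restriction on $a_n$ or on the speed at which $\phi(n)\to\infty$. As far as we know, neither limit in \eqref{goal} was known to be attainable for general ergodic sources, even when $h=0$.

To prove this we first construct, for each $h>0$, a Bernoulli source of entropy $h$ in which no word is too probable. By Sinai's theorem it is a coding of $\xi$. We then write the remaining information about $\xi$ on a second track. In that track we also plant catalogues that contain every word of a given length, so that no word is too improbable. Planting a catalogue creates new words, which must in turn be catalogued. We deal with this by leaving a small part of every block unconstrained and placing the catalogued words there.

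Several ingredients are classical. Hierarchies of blocks were used by Grillenberger \cite{Gr} to construct strictly ergodic systems of given entropy. Overwriting a small part of each name to force minimality appears in Furstenberg and Weiss \cite{FW}. Bernoulli factors were used by Takens and Verbitski \cite{TV} to control R\'enyi entropies of order greater than one. The marker argument in Lemma \ref{lem:alph} follows Krieger \cite{Kr3}.

Section 2 contains the auxiliary constructions. The main results are stated and proved in Section 3.

\section{\bf Some lemmas}

Call a finite-valued stationary process \emph{Bernoulli} if it is isomorphic to an i.i.d.\ process. We shall use the following known results.
\begin{itemize}
\item[(A)] (Sinai \cite{Si}.) If $\xi$ is ergodic, every Bernoulli process of entropy at most $h(\xi)$ has the law of a coding of $\xi$.
\item[(B)] (Friedman and Ornstein \cite{FO}, Ornstein \cite{Or}.) Functions of stationary irreducible aperiodic finite Markov chains are Bernoulli, and so are $\bar d$-limits of Bernoulli processes. Here $\bar d$ is the least value of $\PP(x_0\ne x'_0)$ over stationary couplings. It is a complete metric, and $\bar d$-convergence implies weak convergence.
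\end{itemize}

We start with a standard counting estimate.

\begin{lem}\label{lem:count}
Let $(x,z)$ be a finite-valued stationary process and let $g>h(x,z)-h(z)$. There are $m$ and $\delta>0$ with the following property. For all large $n$ and every word $u$ of length $n$, there are at most $e^{gn}$ words $v$ for which all $m$-word frequencies in $(v,u)$ are within $\delta$ of their probabilities.
\end{lem}

\begin{proof}
Choose $m$ and $g'<g$ with $H(x_1^m|z_1^m)<g'm$. Choose a strictly positive probability kernel $Q$ with $-E\log Q(x_1^m|z_1^m)<g'm$. If $\delta$ is small, the sum of $-\log Q$ over all $m$-subwords of such a pair $(v,u)$ is at most $g'mn$. Hence, for one of the $m$ ways of cutting the pair into consecutive $m$-words, the product of the values of $Q$ is at least $e^{-g'n}$. Fewer than $2m$ letters are left at the ends. If $x$ takes $a$ values, there are therefore at most $ma^{2m}e^{g'n}$ words $v$.
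\end{proof}

We next define blocks. Fix $h\ge0$ and an integer $k_0$ that is sufficiently large in terms of $h$. Constants in $O(\cdot)$ may depend on $h$ but not on $k_0$. For $k\ge k_0$ put
\[
r_k=2^k,\quad m_k=\lfloor r_k/k^2\rfloor,\quad \ell_k=2^{k(k-1)/2},\quad I_k=\{\ell_k,\ldots,2\ell_k\},\quad \delta_k=e^{-k^3}.
\]
Thus $\ell_{k+1}=r_k\ell_k$, and every integer $\ge\ell_k$ is a sum of elements of $I_k$.

The \emph{size} of a word $c$ is $\|c\|=|c|+1$. Let $A$ be a finite set disjoint from $\{0,1\}$. The letters $0$ and $1$ are called \emph{joints}. A \emph{$k_0$-block} over $A$ is a word in the letters of $A$ with size in $I_{k_0}$. A \emph{$(k+1)$-block} is a word
\begin{equation}\label{block}
c=c_1s_1c_2s_2\cdots s_{r-1}c_r,\qquad \|c\|\in I_{k+1},
\end{equation}
where the $c_i$ are $k$-blocks and the $s_i$ are joints, with $s_{m_k+1}=1$ and $s_i=0$ for $i>m_k+1$. We call $s_{m_k+1}$ the \emph{mark}. Sizes add, so $r_k/2\le r\le2r_k$.

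The $c_i$ are the \emph{children} of $c$. Each has one of three \emph{roles}: $c_1,\ldots,c_{m_k}$ are \emph{free}, $c_r$ is \emph{last}, and the others are \emph{middle}. In a concatenation of $k$-blocks, consecutive blocks are always separated by one joint. The positions of these joints are the \emph{$k$-cuts}.

\begin{lem}\label{lem:parse}
In a two-sided concatenation of $k$-blocks, whether $t$ is a $k$-cut is determined by the letters within a bounded distance of $t$, the bound depending on $k$. In particular, a block determines its children.
\end{lem}

\begin{proof}
The $k_0$-cuts are the positions of the letters $0,1$. In a concatenation of $(k+1)$-blocks, read the letters at the $k$-cuts in order. A mark is followed by at least $r_k/4$ zeros. Any other $1$ is followed by at most $m_k<r_k/4$ zeros. This identifies the marks, and the $(k+1)$-cuts lie $m_k+1$ places before them in this list. For the last assertion, consider the periodic sequence $\cdots c0c0\cdots$.
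\end{proof}

For $i<K$, the \emph{$i$-sites} of a $K$-block are the $i$-blocks reached by passing repeatedly to a free child. Their number is
\[
M_{i,K}=m_im_{i+1}\cdots m_{K-1}.
\]
For $n\ge(k_0+1)\ell_{k_0+1}$, define $k=k(n)>k_0$ and $\kappa_n$ by
\begin{equation}\label{kn}
k\ell_k\le n<(k+1)\ell_{k+1},\qquad \kappa_n=e^{-nh-n/\sqrt k}.
\end{equation}
Let $d$ be a $(k+2)$-block and $1\le a\le2\ell_{k+1}$. The window $[a,a+n-1]$ lies within the first $k+3$ children of $d$ and the joints between them. These children are free. The \emph{$n$-pattern} displayed by $d$ at $a$ consists of:
\begin{itemize}
\item the number $a$;
\item the sizes of these $k+3$ children and of all their children;
\item the joints between these grandchildren of $d$;
\item those grandchildren that meet the window.
\end{itemize}
The pattern determines the word in the window.

\medskip
For the next two lemmas let $h>0$, and fix $A$ with $|A|>e^{h+1}$. We define inductively a law $p_{k,L}$ on the $k$-blocks of size $L$, for each $L\in I_k$. Let $\cB_k$ be the union of their supports. We also define a set $\cG_k\subset\cB_k$ of \emph{good} blocks and put $q_{k,L}=p_{k,L}(\,\cdot\,|\cG_k)$. Let $p_k$ and $q_k$ be the averages of these laws over $L\in I_k$. For $c\in\cB_k$ of size $L$ put
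\[
J_k(c)=-\log p_{k,L}(c)+\log|I_k|-hL .
\]

Under $p_{k_0,L}$ the letters are i.i.d.\ with a law $\lambda$ depending on $L$. A block with law $p_{k+1,L}$ is generated as follows.
\begin{enumerate}
\item Draw independent uniform sizes $L_1,L_2,\ldots$ from $I_k$ until $L$ minus their sum is at most $4\ell_k$. This remainder exceeds $2\ell_k$. Its half, rounded down and rounded up, gives the two final sizes $L_{r-1},L_r\in I_k$.
\item Given the sizes, draw the children independently, from $p_{k,L_i}$ if $i\le m_k$ and from $q_{k,L_i}$ otherwise.
\item Independently, draw i.i.d.\ joints $s_1,\ldots,s_{m_k}$ with $\PP(s_i=1)=\theta$, where $\theta$ depends on the list of sizes.
\end{enumerate}
The parameters $\lambda$ and $\theta$ will be used to make the entropy exactly $h$.

A block $c\in\cB_K$ is good if it satisfies the following conditions, of which only the first is imposed when $K=k_0$.
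\begin{itemize}
\item[(G1)] $|J_K(c)|\le\ell_K/K$.
\item[(G2)] $\big|N_u(c)-\alpha_K(u)\|c\|\big|\le\ell_K/K$ whenever $|u|\le K$. Here $\alpha_K(u)=EN_u(c')/E\|c'\|$, where $c'$ has law $q_{K-1}$.
\item[(G3)] Whenever $k(n)+2<K$ and $\Lambda(n,K):=\kappa_nM_{k(n)+2,K}\ge K^4$, every $n$-pattern that occurs in $\cB_{k(n)+2}$ is displayed by at least $\Lambda(n,K)/2$ of the $(k(n)+2)$-sites of $c$.
\end{itemize}

\begin{lem}\label{lem:laws}
The laws $\lambda$ and numbers $\theta\in[0.01,0.5]$ can be chosen so that, for all $k\ge k_0$ and $L\in I_k$:
\begin{itemize}
\item[(a)] the mean of $J_k$ under $p_{k,L}$ is $-1/(4k^2)$;
\item[(b)] on $\cB_k$ we have $|J_k|\le B\ell_k$ with $B=B(h)$, and $|J_k|=O(\ell_k/k)$ if $k>k_0$;
\item[(c)] $p_{k,L}(\cG_k)\ge1-\delta_k$.
\end{itemize}
\end{lem}

\begin{proof}
At level $k_0$, condition (a) prescribes a value of $H(\lambda)$ in $[h/2,h+1]$. A mixture of a point mass and the uniform law attains it, with all weights bounded below in terms of $h$. This gives (b) with some $B\ge1$, and Hoeffding's inequality gives (c).

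Assume (a)--(c) up to level $k$. By Lemma \ref{lem:parse}, a block \eqref{block} is generated in only one way. Its list of sizes has probability $|I_k|^{-(r-2)}$. Hence
\begin{equation}\label{Jsum}
J_{k+1}(c)=\sum_{i=1}^rJ_k(c_i)-\sum_{i=1}^{m_k}\log\big(\theta^{s_i}(1-\theta)^{1-s_i}\big)+\Delta,
\end{equation}
where
\[
\Delta=\log|I_{k+1}|-2\log|I_k|+\sum_{i>m_k}\log p_{k,L_i}(\cG_k)=O(k^2)
\]
depends only on the sizes. Replacing $p_{k,L_i}$ by $q_{k,L_i}$ changes the mean of $J_k$ by at most $2B\ell_k\delta_k$. So the mean of \eqref{Jsum}, given the sizes, is
\[
-\frac r{4k^2}+m_kH(\theta,1-\theta)+O(k^2),
\]
with a last term that does not depend on $\theta$. Since $r_k/2\le r\le2r_k$, this equals $-1/(4(k+1)^2)$ for a value of $H(\theta,1-\theta)$ in $[0.1,0.6]$. Some $\theta\in[0.01,0.5]$ attains that value, which proves (a).

The non-free children are good, so \eqref{Jsum} gives
\[
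|J_{k+1}|\le m_kB\ell_k+2r_k\ell_k/k+5m_k+O(k^2)=O(\ell_{k+1}/k).
\]
As $k_0$ is large, (b) follows.

For (c), put $K=k+1$. We show that each of (G1)--(G3) fails with probability at most $\delta_K/3$. Given the sizes, \eqref{Jsum} is a constant plus at most $3r_k$ independent terms of order $O(\ell_k)$, and its mean is $-1/(4K^2)$. By Hoeffding's inequality, (G1) fails with probability at most $\exp(-r_k/k^3)$.

Consider $N_u(c)-\alpha_K(u)\|c\|$. The free children, the two final children and the occurrences covering one of the $s_i$ contribute $O(\ell_K/k^2)$. The other children contribute a partial sum, with at most $2r_k$ terms, of centred i.i.d.\ variables bounded by $2\ell_k$. Apply Hoeffding's inequality to each partial sum and each of the $e^{O(k)}$ words $u$. Then (G2) also fails with probability at most $\exp(-r_k/k^3)$.

For (G3), let $i=k(n)$ with $i+2<K$, and fix an $n$-pattern occurring in $\cB_{i+2}$. Under $p_{i+2}$, its sizes and joints have probability at least $\exp(-O(i^3r_i))$. Its prescribed grandchildren have total size at most $n+4\ell_i$. By (b), one of size $L'$ has conditional probability at least $\exp(-hL'-O(L'/i))$. Since $i^3r_i\le\ell_i\le n/i$, the pattern has probability at least
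\[
\exp(-nh-O(n/i))\ge\kappa_n .
\]
Distinct patterns with the same $a$ exclude each other, so there are at most $2\ell_{i+1}/\kappa_n$ patterns. If $\Lambda(n,K)\ge K^4$, then $1/\kappa_n\le\ell_K$. Thus $n=O(K^2)$ and there are at most $\ell_K^2$ patterns for each $n$.

The stopping rule never acts on free children. Therefore the $(i+2)$-sites are i.i.d.\ with law $p_{i+2}$. By Chernoff's bound, (G3) fails with probability at most $O(K^2)\ell_K^2e^{-K^4/8}\le\delta_K/3$.
\end{proof}

Any concatenation of $m_k$ blocks of $\cB_k$, with arbitrary joints, begins a block of $\cB_{k+1}$. Let $Z$ be the subshift of sequences all of whose words occur in blocks of $\bigcup_k\cB_k$. By compactness, each point of $Z$ is a concatenation of blocks of $\cB_k$, for every $k$.

\begin{lem}\label{lem:base}
The subshift $Z$ has a unique invariant probability measure $\nu$. This measure is Bernoulli, has entropy $h$, and satisfies
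\begin{equation}\label{upper}
\max_{|u|=n}\nu(u)\le e^{-nh+o(n)}.
\end{equation}
\end{lem}

\begin{proof}
Let $k>k_0$ and $|u|\le k$. By (G2), every $c\in\cB_K$ with $K>k$ satisfies $N_u(c)/\|c\|=\alpha_k(u)+O(1/k)$. Hence there is only one invariant measure $\nu$, and
\begin{equation}\label{freq}
\max_{c\in\cB_K}\big|N_u(c)/\|c\|-\nu(u)\big|\to0\qquad(K\to\infty).
\end{equation}

To prove \eqref{upper}, let $k=k(n)$. By Lemma \ref{lem:laws} there is a positive $h'=h-O(1/k)$ such that $p_{j,L}(c)$ and $q_{j,L}(c)$ are at most $e^{-h'L}$ for all $j\ge k$. Put $\Pi_K=\prod_{k\le j<K}(1-\delta_j)^{-1}\le2$. We claim that, under $p_{K,L}$ with $K\ge k$:
\begin{itemize}
\item a given prefix or suffix of length $t$ has probability at most $\Pi_Ke^{-h'(t-2\ell_k)}$;
\item a given word on a given interval of length $t$ has probability at most $\Pi_K^2e^{-h'(t-4\ell_k-1)}$.
\end{itemize}
Both bounds are trivial for $K=k$. To pass to $K+1$, condition on the sizes. The children become independent, each with law at most $(1-\delta_K)^{-1}p_{K,L_i}$. A prefix consists of whole children with their joints, followed by a prefix of one child; suffixes are symmetric. An interval either lies in one child, or consists of a suffix, a joint, whole children with their joints, and a prefix. Multiplying the bounds proves the claim. With \eqref{freq} it gives $\nu(u)\le4e^{-h'(n-4\ell_k-1)}$, and \eqref{upper} follows from \eqref{kn}.

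By \eqref{upper} the entropy of $\nu$ is at least $h$. By Lemma \ref{lem:laws}(b), $\cB_k$ has at most $e^{(h+O(1/k))L}$ blocks of size $L$. So the topological entropy of $Z$ is at most $h$, and $\nu$ has entropy $h$.

Let $\nu_k$ be the stationary concatenation of independent $q_k$-blocks with joints $0$. It is a function of the Markov chain that records the current block and the position in it. This chain is irreducible, and it is aperiodic because $I_k$ contains consecutive integers. By \eqref{freq}, $\nu_k\to\nu$ weakly. In view of (B), it remains to show that
\begin{equation}\label{dbar}
\bar d(\nu_k,\nu_{k+1})=O(k^{-2}).
\end{equation}

Consider two random walks with steps uniform on $I_k$, started at most $2\ell_k$ apart. The sum of three steps gives mass at least $\mathrm{const}/\ell_k$ to every integer in $[3.25\ell_k,5.75\ell_k]$. So the next three steps can be coupled to end at the same point with probability bounded below. After a failure, advance the walk that is behind until the two are again within $2\ell_k$, and repeat. The walks then meet within expected distance $O(\ell_k)$.

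Now generate, from left to right, a concatenation $x$ of independent $p_{k+1}$-blocks and a concatenation $x'$ of independent $q_k$-blocks, both with joints $0$. In each block of $x$, first draw its size and its free children. Extend $x'$ to within $2\ell_k$ of their end. Couple the next sizes as above until the cuts meet, and from then on use identical children. End this procedure when the stopping rule for $x$ acts, discard any unused sizes for $x$, and complete its block. At that time $x'$ is at most $O(\ell_k)$ ahead, so the procedure can be repeated in the next block.

Every draw has the required conditional law, so both marginals are correct. The expected number of disagreements in a block of $x$ is $O(m_k\ell_k)=O(\ell_{k+1}/k^2)$. Finally, replace each block of $x$ that is not good by an independent good one, drawn from $q_{k+1,L}$ with the same size $L$. This changes a proportion $O(\delta_{k+1})$ of the letters. Averaging the joint law over shifts and taking a weak limit gives \eqref{dbar}.
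\end{proof}

The last lemma will bring us back to the original alphabet.

\begin{lem}\label{lem:alph}
Let $Y$ be an infinite strictly ergodic subshift whose measure $\mu$ has entropy $h<\log b$. Let $F:Y\to\mathbf X$ be measurable, and suppose that the process $(F(\sigma^ty))_t$ has entropy $h$. For every $\varepsilon\in(0,1)$ there is a continuous injective map $\Phi:Y\to\mathbf X^{\mathbb Z}$, commuting with the shift, such that $\mu\{y:(\Phi y)_0\ne F(y)\}<\varepsilon$.
\end{lem}

\begin{proof}
Fix $0<\delta<\min\{\varepsilon/4,(\log b-h)/3\}$. Entropy is continuous in $\bar d$. Hence there is a continuous $F':Y\to\mathbf X$ with $\mu(F'\ne F)<\varepsilon/2$ such that $y'_t=F'(\sigma^ty)$ has entropy greater than $h-\delta^2$. By Lemma \ref{lem:count} and unique ergodicity, for large $n$ at most $e^{\delta^2n}$ words $y_1^n$ are compatible with a given word $y'_1\cdots y'_n$.

The sequences $y'$ form a minimal subshift, which cannot contain two constant sequences. After renaming letters, we may assume that it omits $1^m$, with $m$ so large that $(\log b)/m<\delta$.

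Choose a nonempty clopen set in $Y$ whose return times are all very large. They are bounded, by minimality. The visits of $y$ to this set divide $\mathbb Z$ into intervals. On an interval of length $L$, put $t=\lceil\delta L\rceil$ and replace the first $t$ letters of $y'$ by $2\,1^m\,2\,v\,2$, where $v$ omits $1^m$. Counting only the words $v$ in which every $m$th letter is $2$, we have at least $e^{(h+2\delta)t}$ choices.

Given $L$ and the unchanged $L-t$ letters, the number of possible words of $y$ on the interval is at most
\[
|\cL_t(Y)|e^{\delta^2L}\le e^{(h+\delta)t+o(t)},
\]
because $Y$ has topological entropy $h$. We can thus choose $v$, by a fixed rule, to identify that word. Let $\Phi y$ be the resulting sequence. In it $1^m$ occurs only in the inserted words $2\,1^m\,2$. So $\Phi y$ determines the intervals, and then $y$. The map is continuous and alters at most a proportion $2\delta<\varepsilon/2$ of the letters of $y'$.
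\end{proof}

\section{\bf The Main Results}

We now prove the uniform entropy ergodic theorem, derive its consequences, and show that its error term cannot be improved in general.

\begin{thm}\label{thm:main}
Let $\xi$ be a stationary ergodic process with values in $\mathbf X=\{1,\ldots,b\}$ and entropy rate $h<\log b$, and let $\varepsilon>0$. There are an invertible coding $\eta$ of $\xi$, with values in $\mathbf X$ and $\PP(\eta_0\ne\xi_0)<\varepsilon$, and a sequence $\rho_n=o(n)$, such that the law $\mu$ of $\eta$ and its support $Y$ satisfy:
\begin{itemize}
\item[(i)] $Y$ is strictly ergodic;
\item[(ii)] $R(n)\le e^{nh+\rho_n}$ for every $n$;
\item[(iii)] $e^{-nh-\rho_n}\le\mu(w)\le e^{-nh+\rho_n}$ for every $n$ and every $w\in\cL_n(Y)$.
\end{itemize}
\end{thm}

\begin{rem}
If $h=\log b$, the theorem applies after one unused letter is added to $\mathbf X$. The exponent in (ii) is optimal, because $R(n)\ge|\cL_n(Y)|\ge e^{nh}$.
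\end{rem}

\begin{rem}
For a stationary ergodic source, (iii) is necessary for \eqref{density} to converge a.e.\ to $h$ along all deterministic windows with $\phi(n)\to\infty$. Suppose that (iii) fails. Then there are $\delta>0$ and words $w_i$ of positive probability, with lengths $n_i\to\infty$, such that $|\log\mu(w_i)+n_ih|>\delta n_i$. Choose $t_i$ so that $w_i$ starts somewhere in $[0,t_i]$ with probability at least $1-2^{-i}$. List, for $i=1,2,\ldots$, all windows of length $n_i$ starting in $[0,t_i]$. Along this list convergence to $h$ fails a.e.
\end{rem}

\begin{rem}\label{rem:ex}
The coding is needed, since (iii) fails for a biased coin. Nor does (i) imply (iii). The Sturmian coding of the rotation by an irrational $\alpha$ is strictly ergodic with entropy zero. It has a word of length $n$ whose probability is positive and at most $\operatorname{dist}(n\alpha,\mathbb Z)$. For suitable $\alpha$ this is less than $e^{-n}$ infinitely often.
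\end{rem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $\xi$ is periodic, take $\eta=\xi$. Assume that it is aperiodic. We first construct an invertible coding $\zeta$ that satisfies (i)--(iii) on an auxiliary alphabet.

\medskip
\emph{Step 1. The first track.}
If $h>0$, then by (A) and Lemma \ref{lem:base} there is a coding $z$ of $\xi$ with law $\nu$. Let $C_k$ be its set of $k$-cuts. We shall use blocks over $A\times\{+,-\}$. Let $\pi$ be the letter map that erases signs and keeps joints.

If $h=0$, let $A$ have one element and again use blocks over $A\times\{+,-\}$. Now let $\pi$ send every letter, including the joints, to one symbol $*$. Let $z$ be the constant process $*$, with law $\nu$, and put $\cB_k=\cG_k=\{*^{L-1}:L\in I_k\}$.

In this case the cuts come from Rokhlin towers. For every $N$, an aperiodic ergodic system has a set with return times in $\{N,N+1\}$. Let $C_{k_0}$ be the set of visit times for $N=\ell_{k_0}$. To obtain $C_{k+1}$, take the visit times for $N=3\ell_{k+1}/2$ and move each to the next point of $C_k$.

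In both cases $h(z)=h$ and \eqref{upper} holds. The sets $C_k$ are nested, are codings of $\xi$, and have gaps in $I_k$. A \emph{$k$-cell} is the set of integers strictly between two consecutive points of $C_k$. On each $k$-cell, $z$ spells a word of $\cB_k$. Let $Q_k$ be the $k$-cell containing $0$; a.e.\ it exists for all large $k$. We call $\pi(w)$ the \emph{type} of a word $w$. When $h=0$, the type records only the size.

\medskip
\emph{Step 2. The dictionaries.}
We define sets $\cW_k$ of $k$-blocks and subsets $\cT_k,\cV_k\subset\cW_k$, each of which contains a block of every type in $\cB_k$. Write $\cW_k(c)$ for the blocks of type $c$ in $\cW_k$.

Let $\cW_{k_0}$ consist of all $k_0$-blocks with type in $\cB_{k_0}$. Let $\cW_{k+1}$ consist of all $(k+1)$-blocks with type in $\cB_{k+1}$ whose free children lie in $\cW_k$, whose middle children lie in $\cT_k$, and whose last child lies in $\cV_k$.

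The set $\cV_k$ contains one \emph{catalogue} of each type $c\in\cB_k$. Say that a $k$-block is \emph{$n$-complete}, for $0\le n<\ell_k$, if it contains every word of length $n$ that occurs in any block of $\cW_k$. It is then $n'$-complete for all $n'\le n$. The catalogue is a block of $\cW_k(c)$ that is $n$-complete with $n$ as large as possible.

We put $\cT_k=\cW_k$, except at special levels $j_1<j_2<\cdots$ above $k_0$, which are treated in Step 3. Whatever is done at those levels, induction gives the following.
\begin{itemize}
\item[(W1)] $|\cW_k(c)|\ge2$ for all $c\in\cB_k$.
\item[(W2)] Any concatenation of $m_k$ blocks of $\cW_k$, with arbitrary joints, begins a block of $\cW_{k+1}$. If $h=0$, the size of that block can be prescribed in $I_{k+1}$.
\item[(W3)] A block of $\cW_K$ stays in $\cW_K$ when an $i$-site is replaced by a block of $\cW_i$ of the same type.
\end{itemize}

\medskip
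\emph{Step 3. The coding.}
We construct codings $\zeta^k$ of $\xi$ with $\pi(\zeta^k)=z$ that have joints on $C_k$ and a block of $\cT_k$ on each $k$-cell. If $h>0$, obtain $\zeta^{k_0}$ by giving the sign $+$ to every letter of $A$ in $z$. If $h=0$, put $0$ on $C_{k_0}$ and the letter with sign $+$ elsewhere.

The \emph{ordinary step} from $k$ to $k+1$ acts on each $(k+1)$-cell. It replaces the block on the last $k$-cell by the catalogue of the same type. If $h=0$, it also changes the joint in the position of the mark to $1$. The result is a block of $\cW_{k+1}$. The origin lies in a rewritten place with probability at most $2/r_k$.

Put $j_0=k_0$, and suppose that everything has been defined up to level $j_{s-1}$. Let $\epsilon=\epsilon_s=2^{-s}/10$. Continue provisionally with ordinary steps and with $\cT_k=\cW_k$ for all $k>j_{s-1}$. By the Borel--Cantelli lemma, the provisional processes $\tilde\zeta^k$ converge coordinatewise a.e.\ to a coding $\tilde\zeta$ of $\xi$. Let $\beta_s$ be its law. Call a block $w$ \emph{$\delta$-typical} if
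\[
\big|N_u(w)/\|w\|-\beta_s(u)\big|\le\delta\qquad\text{whenever }|u|\le s.
\]
We need three facts about this continuation.

First, $\tilde\zeta^k|_{Q_k}$ is $\epsilon$-typical with probability tending to one. Indeed, $Q_k$ is an interval containing $0$ whose length tends to infinity, so the ergodic theorem applies to $\tilde\zeta$ on $Q_k$. Also $Q_k\subset[-2\ell_k,2\ell_k]$, so the expected proportion of $Q_k$ on which $\tilde\zeta^k\ne\tilde\zeta$ is at most $5\PP(\tilde\zeta^k_0\ne\tilde\zeta_0)\to0$.

Second, there is $\gamma>0$ such that
\begin{equation}\label{capacity}
|\cW_k(c)|\ge e^{\gamma\|c\|}\qquad(k>j_{s-1},\ c\in\cB_k).
\end{equation}
At level $j_{s-1}+1$ this follows from (W1). Afterwards all children but the last can be varied independently. So passing from $k$ to $k+1$ multiplies the best constant by at least $1-2/r_k$, and the product of these factors is positive.

Third, $h(\xi,z)=h(z)$. Lemma \ref{lem:count} with $g=\gamma\epsilon/2$ and the ergodic theorem therefore give, for large $k$ and $c\in\cB_k$, lists $\cN(c)\subset\mathbf X^{|c|}$ with
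\[
|\cN(c)|\le e^{\gamma\epsilon\ell_k},\qquad \PP\big(\xi|_{Q_k}\in\cN(z|_{Q_k})\big)\to1.
\]

Choose $j=j_s\ge j_{s-1}+2$ so large that $r_{j-1}\ge1/\epsilon$, that $\cW_{j-1}$ contains an $\epsilon$-typical block, and that the event
\[
E_s=\big\{Q_j\text{ exists},\ \tilde\zeta^j|_{Q_j}\text{ is $\epsilon$-typical},\ \xi|_{Q_j}\in\cN(z|_{Q_j})\big\}
\]
has probability greater than $1-\epsilon$. Keep the provisional construction up to $\cW_j$ and $\tilde\zeta^j$. We modify $\tilde\zeta^j$ twice.

The first modification records $\xi$. Put $t=\lceil\epsilon r_{j-1}\rceil<r_{j-1}/2$. For each $c\in\cB_j$ and $c_1,\ldots,c_t\in\cB_{j-1}$, use \eqref{capacity} to fix an injection
\begin{equation}\label{inject}
\cN(c)\longrightarrow\cW_{j-1}(c_1)\times\cdots\times\cW_{j-1}(c_t).
\end{equation}
Consider a $j$-cell whose block has type $c$ and whose first $t$ children have types $c_1,\ldots,c_t$. If the word of $\xi$ on the cell lies in $\cN(c)$, replace those children by its image under \eqref{inject}. The block stays in $\cW_j$, since $\cT_{j-1}=\cW_{j-1}$. At most $4\epsilon\ell_j$ letters are rewritten, so an $\epsilon$-typical block becomes $5s\epsilon$-typical.

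The second modification controls frequencies. Call a block of $\cW_j$ \emph{tame} if it is $10s\epsilon$-typical. Call a type \emph{exceptional} if it has no tame block. Let $\cT_j$ consist of the tame blocks and all blocks of $\cW_j$ of exceptional type. On each $j$-cell whose block is not in $\cT_j$, substitute a fixed block of $\cT_j$ of the same type. This defines $\zeta^j$. The two modifications rewrite the origin with total probability at most $5\epsilon$.

On $E_s$, the second modification leaves $Q_j$ alone, and its type is not exceptional. Hence
\begin{equation}\label{except}
\PP(Q_j\text{ exists and }z|_{Q_j}\text{ is exceptional})<\epsilon_s.
\end{equation}
If $h=0$, no type is exceptional. To see this, build a block of $\cW_j$ of any prescribed size in which all but the two final children are copies of one $\epsilon$-typical block. Its frequencies are within $\epsilon+4/r_{j-1}+2s/\ell_{j-1}\le10s\epsilon$ of $\beta_s$.

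This completes the induction. The rewriting probabilities are summable, so $\zeta^k$ converges coordinatewise a.e.\ to a coding $\zeta$ of $\xi$, with $\pi(\zeta)=z$. Until Step 5, let $\mu$ be the law of $\zeta$, and let $Y$ be the subshift of sequences all of whose words occur in blocks of $\bigcup_k\cW_k$. Then $\mu(Y)=1$. By (W2) and compactness, all these blocks are words of $Y$, and each $y\in Y$ is a concatenation of blocks of $\cW_k$ for every $k$.

\medskip
\emph{Step 4. The coding is invertible.}
Let $j=j_s$. Every later step rewrites only whole cells of level at least $j$, or single joints on $C_j$. Suppose that $E_s$ occurs and that no later step rewrites the origin. Then $\zeta^j|_{Q_j}$ remains one of the $j$-blocks of every $\zeta^k$, $k\ge j$. By Lemma \ref{lem:parse} it is also the $j$-block of $\zeta$ that contains the origin.

From $\zeta$ we can locate this block, read its type and its first $t$ children, and invert \eqref{inject}. This yields $\xi|_{Q_j}$, and in particular $\xi_0$. Thus a function of $\zeta$ equals $\xi_0$ outside an event of probability at most
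\[
\epsilon_s+\sum_{k\ge j_s}\frac2{r_k}+5\sum_{s'>s}\epsilon_{s'}.
\]
This tends to zero, so $\xi$ is a coding of $\zeta$. In particular $h(\zeta)=h$.

\medskip
\emph{Proof of (i).}
We prove uniqueness of the invariant measure here; minimality will follow from (ii). Let $\mu'$ be an invariant probability measure on $Y$, and let $j=j_s$. If $h>0$, then $\pi(Y)\subset Z$, so $\pi\mu'=\nu$ by Lemma \ref{lem:base}. The $j$-cuts of $y$ and $\pi(y)$ coincide. By \eqref{except}, the origin lies in a $j$-block of exceptional type with $\mu'$-probability less than $\epsilon_s$. If $h=0$ there are no such blocks.

Free and last children cover a proportion $O(j^{-2})$ of each block of $\cW_{j+1}$. All other children are tame or of exceptional type. Therefore
\[
\mu'(u)=\beta_s(u)+O(s\epsilon_s+j_s^{-2})\qquad(|u|\le s).
\]
The same holds for $\mu$. Letting $s\to\infty$ gives $\mu'=\mu$.

Frequencies thus converge uniformly on $Y$. Since $h(\zeta,z)=h(z)$, Lemma \ref{lem:count} gives
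\begin{equation}\label{fibre}
D_n:=\max_u\big|\{w\in\cL_n(Y):\pi(w)=u\}\big|=e^{o(n)}.
\end{equation}

\medskip
\emph{Proof of (ii).}
Fix $\delta>0$, let $n$ be large and put $k=k(n)$. Any $w\in\cL_n(Y)$ occurs in a concatenation of blocks of $\cW_{k+1}$. Take $m_{k+1}$ consecutive blocks, beginning with the one that contains the first letter of $w$, or precedes it if that letter is at a $(k+1)$-cut. By (W2), $w$ occurs in some $d_w\in\cW_{k+2}$ at a position $a_w\le2\ell_{k+1}$.

Let $K$ be least with $\ell_K\ge e^{n(h+\delta)}$. Then $K$ is of order $\sqrt n$, whereas $k=O(\sqrt{\log n})$. Hence $K>k+2$ and
\begin{equation}\label{scales}
\ell_{K+1}=e^{n(h+\delta)+o(n)},\qquad M_{k+2,K}\ge\frac{\ell_K}{\ell_{k+2}(2K^2)^K}=e^{n(h+\delta)-o(n)}.
\end{equation}
By (W2), the $n$-words occurring in $\cW_K$ are exactly those of $\cL_n(Y)$. We claim that $\cW_K(c)$ contains an $n$-complete block for every $c\in\cG_K$.

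Suppose that $h=0$. Then $|\cL_n(Y)|=D_n\le M_{k+2,K}$ by \eqref{fibre} and \eqref{scales}. By repeated use of (W2), a block of $\cW_K$ of any prescribed size can have arbitrary blocks of $\cW_{k+2}$ as its sites. Include all the $d_w$ among them.

Suppose that $h>0$. Form a bipartite graph by joining $w\in\cL_n(Y)$ to each $(k+2)$-site of $c$ that displays at $a_w$ the same $n$-pattern as $\pi(d_w)$. By \eqref{scales}, $\Lambda(n,K)\ge e^{\delta n-o(n)}\ge K^4$. So (G3) gives each $w$ at least $\Lambda(n,K)/2$ neighbours. A site and a position $a$ determine $\pi(w)$, so each site has at most $2\ell_{k+1}D_n=e^{o(n)}$ neighbours. For large $n$, Hall's marriage theorem assigns distinct neighbouring sites to all the words $w$.

Take any block of $\cW_K(c)$. In the site assigned to $w$, replace the grandchildren that meet $[a_w,a_w+n-1]$ by the corresponding grandchildren of $d_w$. Because the patterns agree, the old and new grandchildren have the same positions, types and roles. Each affected child of the site therefore remains in $\cW_{k+1}$, with its type unchanged. These children are free, so by (W3) the whole block remains in $\cW_K(c)$. The joints between the grandchildren already agree with those of $d_w$. Thus the site now contains $w$. Doing this for all $w$ proves the claim.

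It follows that every catalogue in $\cV_K$ of good type contains all of $\cL_n(Y)$. The last child of any block of $\cW_{K+1}$ is such a catalogue. Every word of $Y$ of length $4\ell_{K+1}$ contains a whole block of $\cW_{K+1}$. Consequently
\[
R(n)\le4\ell_{K+1}=e^{n(h+\delta)+o(n)}.
\]
As $\delta$ was arbitrary, (ii) follows. In particular $Y$ is minimal and is the support of $\mu$.

\medskip
\emph{Proof of (iii).}
Each $w\in\cL_n(Y)$ occurs in every segment of length $R(n)$. Also, $z$ spells $\pi(w)$ wherever $\zeta$ spells $w$. Hence
\[
1/R(n)\le\mu(w)\le\nu(\pi(w)),
\]
and (iii) follows from (ii) and \eqref{upper}.

\medskip
\emph{Step 5. Return to the alphabet $\mathbf X$.}
By Step 4, $\xi_0=F(\zeta)$ for a measurable $F$, and $Y$ is infinite. Take $\Phi$ from Lemma \ref{lem:alph} and put $\eta=\Phi\zeta$. Then $\eta$ is an invertible coding of $\xi$, $\PP(\eta_0\ne\xi_0)<\varepsilon$, and $\Phi(Y)$ is strictly ergodic.

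Both $\Phi$ and its inverse are sliding block codes of some finite radius $a$. Each $n$-word of $\Phi(Y)$ is the image of an $(n+2a)$-word of $Y$, and it determines an $(n-2a)$-word of $Y$ when $n>2a$. So (ii) and (iii) pass to $\eta$, with a larger sequence $\rho_n=o(n)$.
\end{proof}

\begin{cor}\label{cor:windows}
Let $\mu$ and $Y$ be as in Theorem \ref{thm:main}.
\begin{itemize}
\item[(i)] For all integers $a_n$, all $\phi(n)\to\infty$ and every word $u$,
\[
\frac{N_u(y_{a_n}\cdots y_{a_n+\phi(n)})}{\phi(n)}\to\mu(u),\qquad f_{a_n,\phi(n)}(y)\to h,
\]
uniformly in $y\in Y$.
\item[(ii)] Every R\'enyi entropy rate equals $h$: for each real $q\ne1$,
\[
\frac1{n(1-q)}\log\sum_{w\in\cL_n(Y)}\mu(w)^q\to h.
\]
\item[(iii)] Let $W_n(x,y)$ be the first $t\ge1$ at which $x_1\cdots x_n$ starts in $y$. For every $y\in Y$, we have $n^{-1}\log W_n(x,y)\to h$ for $\mu$-a.e.\ $x$.
\end{itemize}
\end{cor}

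\begin{proof}
Part (i) follows from parts (i) and (iii) of the theorem. For (ii), write $\mu(w)^q=\mu(w)\mu(w)^{q-1}$ and bound the second factor. For (iii), we have $W_n\le R(n)$ on $Y\times Y$, while
\[
\mu\{x:W_n(x,y)\le e^{n(h-\delta)}\}\le e^{-\delta n+\rho_n}.
\]
The Borel--Cantelli lemma completes the proof.
\end{proof}

Without the coding, the R\'enyi rate of an ergodic source need not even tend to $h$ as $q\to1$ \cite{WLXH}, and the waiting time limit may fail \cite{Shi}.

\begin{cor}\label{cor:gen}
Every ergodic automorphism of a nonatomic Lebesgue probability space with entropy $h<\infty$ has a generating partition with at most $\lfloor e^h\rfloor+1$ atoms whose process satisfies (i)--(iii) of Theorem \ref{thm:main}.
\end{cor}

\begin{proof}
Krieger's theorem \cite{Kr1} gives a generator with at most $b=\lfloor e^h\rfloor+1$ atoms. Since $h<\log b$, Theorem \ref{thm:main} applies to its process.
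\end{proof}

Finally, $\rho_n$ must depend on the source. For $h=0$ this is essentially known from the theory of slow entropy \cite{KT,CK}, and the construction below is of the same kind.

\begin{thm}\label{thm:rate}
Let $0\le h<\infty$ and $0<\psi(n)=o(n)$. There is an ergodic automorphism of entropy $h$ such that the process $\eta$ of every finite generator satisfies
\[
\limsup_n\frac{H(\eta_1^n)-nh}{\psi(n)}=\infty.
\]
In particular, none of these processes satisfies Theorem \ref{thm:main}(iii) with $\rho_n=O(\psi(n))$.
\end{thm}

\begin{proof}
We construct sets $\cC_k$ of words of length $n_k$, starting with $n_0=1$ and $\cC_0=\{1,2,3,4\}$, such that
\[
|\cC_k|=\lceil4n_k^2e^{2k\psi(2n_k)}\rceil,\qquad n_k^{-1}\log|\cC_k|\to0.
\]
Let $q=|\cC_k|$, and let $t$ be a large multiple of $q$. There are $q^te^{-o(t)}$ strings of $t$ words from $\cC_k$ that use each word equally often. By Hoeffding's inequality, at most $q^te^{-2t/q^2}$ strings agree with a given one in $2t/q$ or more places. A greedy choice gives at least $e^{t/q^2}$ such balanced strings, any two of which agree in fewer than $2t/q$ places. Since $\psi(n)=o(n)$, for large $t$ we can select $\cC_{k+1}$ among them, with $n_{k+1}=tn_k$. Distinct words of any $\cC_k$ then differ in at least $\delta n_k$ letters, where $\delta=\prod_i(1-2/|\cC_i|)>0$.

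Consider the compact space of two-sided sequences equipped with nested decompositions into words of $\cC_k$, $k\ge0$. Choose an ergodic invariant measure on it. Its entropy is zero. Take the product with an i.i.d.\ process of entropy $h$, and let $\mathcal Z$ be the $\sigma$-algebra of the first factor. The product is ergodic with entropy $h$. For a finite generator $\eta$, the entropy rate given $\mathcal Z$ is $h$, so subadditivity gives $H(\eta_1^N|\mathcal Z)\ge Nh$.

Put $N=2n_k$. Let $V$ be the first complete word of the $k$th decomposition in $[1,N]$, and let $\tau\le n_k$ be its starting position. By the balance condition, $V$ is uniform on $\cC_k$. Some finite block code of $\eta$, independent of $k$, recovers the letters of the first factor with error probability less than $\delta/16$. By Markov's inequality, for large $k$ it recovers all but fewer than $\delta n_k/2$ of the letters in $[1,N]$ from $\eta_1^N$, with probability at least $1/2$. In that case $\eta_1^N$ and $\tau$ determine $V$. Fano's inequality gives
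\[
H(\eta_1^N)-Nh\ge I(\eta_1^N;\mathcal Z)\ge I(\eta_1^N;V)\ge\tfrac12\log|\cC_k|-\log(2n_k)\ge k\psi(N).
\]
The last assertion follows because Theorem \ref{thm:main}(iii) implies $H(\eta_1^N)\le Nh+\rho_N$.
\end{proof}

\end{document}
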